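\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}

\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\one{\mathbf{1}}
\def\sF{\mathsf{F}}
\def\sB{\mathsf{B}}
\def\cP{\mathcal{P}}
\def\cN{\mathcal{N}}
\def\cH{\mathcal{H}}
\newcommand{\WD}{\textsc{Window-Decomp}}

\title{Spectral Learning of HMMs with Separated\\ but Linearly Dependent Emissions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study parameter recovery for stationary hidden Markov models whose emission distributions are linearly dependent, as happens with DNA methylation data from several sparsely covered cell types. Suppose that the transition matrix has smallest singular value at least $\beta$, and that $r$ independent emissions from any state identify it with probability $2/3$. We prove that a spectral algorithm recovers the parameters to error $\epsilon$ with $\exp((4/\beta)^{O(r)}\,\mathrm{polylog})/\epsilon^2$ samples and time. The polylogarithm is in the number of states $m$, the alphabet size and the inverse of the smallest stationary probability. For constant $\beta$, the bound is quasi-polynomial whenever some feature map into the unit ball separates the states pairwise by a constant Euclidean distance. We also prove that $\exp(\beta^{-\Omega(r)})$ observations are necessary in the worst case, for small $\beta$ and $r\ge6$. In particular, separation in total variation is not enough: with constant $\beta$ and pairwise distance $0.99$, one can need $2^{\Omega(m/\log m)}$ observations.
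\end{abstract}

\section{Introduction}

Hidden Markov models (HMMs) are a standard way to divide a genome into functional regions. For DNA methylation, each position supplies a number of reads and a count of the methylated ones, so the emissions are binomial. Zhang, Mukamel and Chaudhuri~\cite{ZMC18} gave a spectral algorithm for this model based on a feature map. They extended it to several cell types in order to find states that are methylated in one type and not in another.

Their guarantee needs a Feature Rank Condition: the expected feature vectors of the $m$ states must be linearly independent. Differential states can break this condition. Take two cell types and the four states in which each type has a low or a high methylation level. The expected concatenated features satisfy
\[ C^{\rm low,low}+C^{\rm high,high}=C^{\rm low,high}+C^{\rm high,low}. \]
If each position is covered in only one cell type, then the emission distributions satisfy the same identity, and no feature map repairs the rank. Yet any two of these states are easy to tell apart.

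The question is whether pairwise separation can replace the rank condition. With unlimited data it can. An ergodic HMM with invertible transitions and distinct emissions is determined by its windows of length $2m+1$~\cite{AHL16}. However, tabulating such windows has a cost exponential in $m$. Logarithmic windows are known to suffice when the parameters are generic, smoothed or partly random~\cite{HGKD16,SKLV17,BCPV19}. These results do not cover a given structured model such as the one above.

We answer the question in terms of the \emph{replicate number} $r$: the number of independent emissions from one state that identify it with probability $2/3$. The learner receives no replicates, since the chain may move at every step. Our results are as follows.
\begin{itemize}
\item If the transition matrix has smallest singular value at least $\beta$, then windows of length $(4/\beta)^{O(r)}$ times a polylogarithmic factor are enough for stable recovery (Theorems~\ref{thm:cond} and~\ref{thm:learn}). Constant Euclidean separation under a feature map of norm at most one gives $r=O(1)$. For constant $\beta$, learning then takes time quasi-polynomial in $m$, the alphabet size and the inverse stationary probabilities. The transitions need not be sparse, reversible or random.
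\item For small $\beta$ and $r\ge6$, some such models require $\exp(\beta^{-\Omega(r)})$ observations (Theorem~\ref{thm:lower}). The doubly exponential dependence on $r\log(1/\beta)$ is therefore correct. These models mix in constant time, and their emissions are at pairwise total variation distance $0.99$.
\item In a Binomial HMM where each cell type is covered at a fraction $\alpha$ of the positions, with conditioning and separation fixed at small constants, the worst-case cost is doubly exponential in $1/\alpha$ (Lemma~\ref{lem:suff} and Theorem~\ref{thm:binlower}).
\end{itemize}
The results are theoretical, and the constants are far from practical. We leave open whether polynomial time is possible for constant $r$ and $\beta$.

\section{Preliminaries}

\subsection{The Generative Model}

The hidden states $(h_i)_{i\in\mathbb Z}$ form a stationary Markov chain on $[m]$, with $T_{h,j}=\P(h_{i+1}=j\mid h_i=h)$ and stationary distribution $\pi$. We assume $\pi_{\min}=\min_h\pi_h>0$. Given the states, the observations $x_i\in[n]$ are independent and $x_i$ has law $O_{h_i}$. We take $m,n\ge2$ to be known.

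In a \emph{Binomial HMM with $d$ cell types}, state $h$ has a vector $p_h\in[0,1]^d$. Each position has a coverage vector $(c^1,\dots,c^d)\in\{0,\dots,N\}^d$. These vectors are i.i.d.\ and independent of the chain, but the coordinates of one vector may be dependent. Given the coverage and the state $h$, the counts $\mu^j\sim\mathrm{Bin}(c^j,p_h^j)$ are independent. The observation is $(c^j,\mu^j)_{j\le d}$, and $n\le(N+1)^{2d}$ is its number of possible values.

An estimate $(\hat T,\hat O)$ is \emph{$\epsilon$-accurate} if, after one relabeling of the states, every row of $\hat T$ and every $\hat O_h$ is within $\epsilon$ of the truth in $\ell_1$ norm.

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\sigma_m$ for the $m$-th singular value. Sets used as subscripts denote subvectors and submatrices. The letter $C$ alone denotes a large absolute constant, which may change between occurrences. Running times count operations on real numbers, with matrix decompositions at polynomial cost. We put
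\[ D_x=\mathrm{diag}(O_1(x),\dots,O_m(x)),\qquad \sigma=\sigma_m(T),\qquad L=\ln\frac{2mn}{\sigma\pi_{\min}}. \]

\subsection{Background: Moments of Windows}

Fix a length $t$. The future and past matrices have one row for each word $y=(y_1,\dots,y_j)$ with $0\le j\le t$:
\[ \sF_{y,h}=\P(x_1=y_1,\dots,x_j=y_j\mid h_0=h),\qquad
\sB_{y,h}=\P(x_{-1}=y_1,\dots,x_{-j}=y_j,\ h_0=h). \]
The rows of the empty word $\emptyset$ are $\one^\top$ and $\pi^\top$. Let $P_{y,y'}$ be the probability of reading $y$ backwards from position $-1$ and $y'$ forwards from position $1$. Define $P_x$ by also requiring $x_0=x$. Define $P_+$ like $P$, but with $y'$ starting at position $2$. The Markov property gives
\begin{equation}\label{eq:mom}
P=\sB\sF^\top,\qquad P_x=\sB D_x\sF^\top,\qquad P_+=\sB T\sF^\top .
\end{equation}

\section{Algorithm}

\subsection{Key Components}

We use simultaneous diagonalization~\cite{Chang96,MR06} on windows, as in~\cite{HGKD16,SKLV17}, and call this version \WD. The method is standard. Our contribution is to prove that $\sF$ and $\sB$ are well enough conditioned for it to work.

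\begin{itemize}
\item \textbf{Step 1: Count.} From $M$ independent windows $(x_{-t},\dots,x_{t+1})$, form the empirical matrices $\hat P$, $\hat P_x$ and $\hat P_+$.
\item \textbf{Step 2: Project and Diagonalize.} Let $U$ and $V$ hold the top $m$ left and right singular vectors of $\hat P$. Set $\hat J=V(U^\top\hat PV)^{-1}$, $\hat N_x=U^\top\hat P_x\hat J$ and $\hat N_+=U^\top\hat P_+\hat J$. Draw a standard Gaussian $\theta\in\R^n$. Let the columns of $\hat R$ be the eigenvectors of $\sum_x\theta_x\hat N_x$, scaled so that $\hat R\one=U^\top\hat Pe_\emptyset$.
\item \textbf{Step 3: Read Off the Parameters.} Output $\hat T=\hat R^{-1}\hat N_+\hat R$, $\hat O_h(x)=(\hat R^{-1}\hat N_x\hat R)_{h,h}$ and $\hat\pi^\top=e_\emptyset^\top\hat P\hat J\hat R$.
\end{itemize}

\subsection{Extension: Multiple Cell Types}

In a Binomial HMM, $p_h^j$ is the mean of $\mu^j/c^j$ under $O_h$, conditional on $c^j>0$. We estimate it by the same ratio under $\hat O_h$. If $\P(c^j>0)\ge\alpha$ and $\|\hat O_h-O_h\|_1\le\epsilon\alpha/4$ with $\epsilon\le1$, then the error is at most $\epsilon$.

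\section{Performance Guarantees}

The following condition takes the place of the Feature Rank Condition.

\begin{assumption}[Replicate Condition]\label{as:rep}
There is a map $\psi:[n]^r\to[m]$ such that, for every state $h$, $r$ independent draws from $O_h$ are mapped to $h$ with probability at least $2/3$.
\end{assumption}

\begin{assumption}[Transition Condition]\label{as:tr}
The matrix $T$ is invertible, and for some $\beta\in(0,1]$ one of the following holds: (a) $\sigma\ge\beta$; (b) some permutation $\tau$ satisfies $T_{h,\tau(h)}\ge\beta$ for all $h$.
\end{assumption}

The algorithm does not know $\psi$ or $\tau$. Case (b) includes random walks on regular directed graphs of bounded degree whose transition matrix is invertible. In that case $\sigma$ enters our bounds only through $L$, so it may be inverse polynomial in $m$.

\begin{theorem}[Conditioning of windows]\label{thm:cond}
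Suppose Assumptions~\ref{as:rep} and~\ref{as:tr} hold, and let $t\ge t_0:=C(4/\beta)^{40r}L^8$. Then $\sigma_m(\sF)\ge2^{-t}$ and $\sigma_m(\sB)\ge2^{-t}$.
\end{theorem}

\begin{theorem}[Sample complexity]\label{thm:learn}
Suppose Assumptions~\ref{as:rep} and~\ref{as:tr} hold, $t\ge t_0$ and $\epsilon\in(0,1)$. Given $M=\lceil n^{Ct}/\epsilon^2\rceil$ independent windows, \WD\ runs in time $n^{O(t)}/\epsilon^2$. With probability at least $0.9$, its output is $\epsilon$-accurate and $\|\hat\pi-\pi\|_1\le\epsilon$ under the same relabeling. For $t=\lceil t_0\rceil$, the sample size and the time are at most
\[ \exp\big(C(4/\beta)^{40r}L^9\big)/\epsilon^2 . \]
\end{theorem}

One long sequence can be used if the chain has mixing time $t_{\rm mix}$. Windows separated by gaps of $t_{\rm mix}\lceil\log_2(100M)\rceil$ positions are jointly within total variation $0.01$ of independent ones.

The next lemma gives two ways to verify the Replicate Condition. For an integer $c\ge1$, define a metric on $[0,1]^d$ by
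\[ \rho_c(p,p')^2=\frac1d\sum_{j=1}^d\min\{1,\ c\,(p^j-p'^j)^2\}. \]

\begin{lemma}\label{lem:suff}
\begin{enumerate}
\item[(a)] Suppose a feature map $\phi$ has $\|\phi(x)\|\le1$ for all $x$, and the vectors $C^h=\E[\phi(x)\mid h]$ have pairwise distance at least $q$. Then Assumption~\ref{as:rep} holds with $r=\lceil12/q^2\rceil$.
\item[(b)] Suppose a Binomial HMM has $\P(c^j\ge c)\ge\alpha$ for every cell type $j$, and $\rho_c(p_h,p_{h'})\ge q$ for all $h\ne h'$. Then Assumption~\ref{as:rep} holds with $r=\lceil12/(\alpha q^2)\rceil$.
\end{enumerate}
\end{lemma}

Neither value of $r$ depends on $m$ or on the dimension. With indicator features, part (a) asks only that $\|O_h-O_{h'}\|\ge q$. The Replicate Condition forces $m\le n^r$, but constant $r$ allows $m$ to be of the order of any fixed power of $n$. For example, a state may be a tuple of fixed length that emits a random coordinate together with its index.

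\paragraph{Idea of the proof.}
Consider the functions of the state that are conditional means of statistics of bounded cost. Their span grows as the permitted cost rises. We show that if the growth stalls, then the span is a coordinate subspace up to a correction of low rank. The missing coordinates form a set $A$ on which all short-window likelihoods lie near one subspace of low dimension. The chain must then have many heavy paths inside $A$. Along these paths, positivity and the Replicate Condition force the likelihoods to concentrate on single states. A subspace of low dimension cannot accommodate this.

\section{Lower Bounds}

Here the data may be any fixed collection of independent stationary sequences, and we count their total length. The estimator has unlimited computing time.

\begin{theorem}\label{thm:lower}
There is a constant $\beta_0>0$ such that, for all $0<\beta\le\beta_0$ and all integers $r\ge6$, there are two HMMs with the following properties.
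\begin{enumerate}
\item They share $m\le\beta^{-r}$ states and the same emissions, on $n=O(\beta^{-2}\log m)$ symbols with $n\le m$.
\item The emissions satisfy Assumption~\ref{as:rep} and have pairwise total variation distance at least $0.99$.
\item Both transition matrices have $\sigma\ge\beta$ and all entries at least $1/(2m)$.
\item An estimator that is $\beta$-accurate with probability $2/3$ on each needs at least $2^\ell/6$ observations, where $\ell\ge\max\{\beta^{-r/2},\,m/(2n)\}$.
\end{enumerate}
\end{theorem}

For $\beta$ and $r$ in this range, consider the models that satisfy Assumptions~\ref{as:rep} and~\ref{as:tr}(a) with $m,n\le\beta^{-r}$ and $\pi_{\min}\ge1/(2m)$. By Theorems~\ref{thm:learn} and~\ref{thm:lower}, their worst-case sample complexity $M^*$ at accuracy $\beta$ satisfies
\[ \log\log M^*=\Theta\big(r\log(1/\beta)\big). \]
Fixing $\beta$ and letting $r$ grow gives the bound $2^{\Omega(m/\log m)}$. That exponent is optimal up to logarithmic factors, as we note at the end of Appendix~\ref{app:cond}.

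The same obstruction occurs in the methylation model.

\begin{theorem}\label{thm:binlower}
For every even $d\ge48$ there are two Binomial HMMs with $d$ cell types and $m=2^{\Theta(d)}$ states, in which each position has one read from a uniformly random cell type. Both have $\sigma\ge1/80$, all transition probabilities at least $1/(2m)$, and $\rho_1(p_h,p_{h'})^2\ge1/8$ for $h\neq h'$. An estimator that is $0.1$-accurate with probability $2/3$ on each needs $2^{\Omega(\sqrt m)}$ observations.
\end{theorem}

Here $\alpha=1/d$, so the lower bound is $\exp(2^{\Omega(1/\alpha)})$. For the same constants, Theorem~\ref{thm:learn} and Lemma~\ref{lem:suff}(b) give the upper bound $\exp(2^{O(1/\alpha)}L^9)$.

\section{Related Work}

The classical polynomial guarantees for HMMs assume that the emissions, or their feature embeddings, are linearly independent~\cite{MR06,HKZ12,AGHKT14,SADX14,ZMC18}. Identifiability without this assumption was proved for generic models in~\cite{AMR09}, and for distinct emissions with ergodic invertible transitions by Alexandrovich, Holzmann and Leister~\cite{AHL16}. Theorem~\ref{thm:cond} is a quantitative counterpart of their linear independence step. The robust Kruskal theorem of~\cite{BCV14} gives finite-sample bounds, but under pairwise separation alone its windows are also linear in $m$.

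Huang et al.~\cite{HGKD16} treat generic overcomplete HMMs, and Bhaskara et al.~\cite{BCPV19} treat smoothed ones. The closest work is that of Sharan et al.~\cite{SKLV17}. They obtain polynomial bounds for well-conditioned sparse chains with few short cycles and random emissions of small support. Our bound is only quasi-polynomial for constant $r$ and $\beta$, but it holds for worst-case emissions and has no condition on cycles. Their lower bound uses dense graphs with polynomial condition number, whereas ours has $\sigma$ bounded below by a constant.

Zhang et al.~\cite{ZAZJ26} recover overcomplete POMDPs under the assumption that a multi-step observation matrix is well conditioned. They also give an exponential lower bound under a subset of their assumptions. Theorem~\ref{thm:cond} derives conditioning of this kind, for HMMs, from one-step properties. The dependence on separation for a fixed number of states is studied in~\cite{AGN23,PLRH26}. Conditional queries~\cite{KKMZ23,LM24} are another route around the rank condition.

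Our proofs borrow several known ideas. These are the nullity theorem for blocks of an inverse~\cite{FM86}, the decay of singular values under low displacement rank~\cite{BT17}, Cauchy projections~\cite{Indyk06}, the determinant potential for leverage scores~\cite{CMP16}, and Sibson's information radius~\cite{Sibson69}. We prove the versions that we use.

\appendix

\section{Sample Complexity: Proofs of Theorem~\ref{thm:learn} and Lemma~\ref{lem:suff}}\label{app:learn}

Under Assumption~\ref{as:rep}, the event $\{\psi=h\}$ separates $O_h^{\otimes r}$ from $O_{h'}^{\otimes r}$ by at least $1/3$. Hence
\begin{equation}\label{eq:tv}
d_{\rm TV}(O_h,O_{h'})\ge\frac1{3r}\qquad(h\ne h').
\end{equation}

\subsection{Recovering the Parameters}

\begin{proof}[Proof of Theorem~\ref{thm:learn}]
We use only that $\sigma_m(\sF)$, $\sigma_m(\sB)$ and the pairwise total variation distances are at least $2^{-t}$. This holds by Theorem~\ref{thm:cond} and~\eqref{eq:tv}. In this proof $O_*$ hides a factor $n^{O(t)}$. The matrices $\sF$ and $\sB$ have at most $2n^t$ rows, so $m$, $\|\sF\|$ and $\|\sB\|$ are $O_*(1)$.

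Each empirical entry has variance at most $1/M$. By Markov's inequality, with probability $0.95$ all $n+2$ empirical matrices have Frobenius error at most $\xi=O_*(M^{-1/2})$. By the choice of $M$, we may assume $\xi\le\epsilon\, n^{-C't}$ for any fixed constant $C'$.

We have $\sigma_m(U^\top PV)\ge\sigma_m(\hat P)-\xi\ge4^{-t}-2\xi\ge4^{-t}/2$. Put $R=U^\top\sB$ and $J=V(U^\top PV)^{-1}$. Since $U^\top PV=R\,\sF^\top V$, the matrix $R$ is invertible, $\sF^\top J=R^{-1}$, and $R$, $R^{-1}$, $J$ have norm $O_*(1)$. Also $\hat J=J+O_*(\xi)$. By~\eqref{eq:mom},
\[ U^\top P_xJ=RD_xR^{-1},\qquad U^\top P_+J=RTR^{-1},\qquad U^\top Pe_\emptyset=R\one,\qquad e_\emptyset^\top PJR=\pi^\top . \]
It therefore suffices to show that $\hat R=R+O_*(\xi)$ after reordering columns.

Let $\lambda_h=\langle\theta,O_h\rangle$. For $h\ne j$, the difference $\lambda_h-\lambda_j$ is Gaussian with standard deviation at least $2^{-t}/\sqrt n$. So with probability $0.95$, all these gaps are at least $n^{-O(t)}$ and $\|\theta\|=O_*(1)$. Then
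\[ R^{-1}\Big(\sum_x\theta_x\hat N_x\Big)R=\mathrm{diag}(\lambda)+E,\qquad\|E\|=O_*(\xi). \]
The Gershgorin discs of this real matrix are disjoint, so each contains one real eigenvalue $\hat\lambda_h$. A unit eigenvector $w$ for $\hat\lambda_h$ satisfies $(\lambda_j-\hat\lambda_h)w_j=-(Ew)_j$, so $w_j=O_*(\xi)$ for $j\ne h$. Thus $\hat R=R(I+O_*(\xi))\Sigma$ with $\Sigma$ diagonal. The normalization in Step~2 reads $(I+O_*(\xi))\Sigma\one=\one+O_*(\xi)$, and its unique solution is $\Sigma=I+O_*(\xi)$. All outputs consequently have error $O_*(\xi)\le\epsilon$.
\end{proof}

\subsection{From Separation to Replicates}

\begin{proof}[Proof of Lemma~\ref{lem:suff}]
(a) The average of $\phi$ over $r$ draws from $O_h$ has mean squared distance at most $1/r$ from $C^h$. Decoding to the nearest mean fails with probability at most $4/(rq^2)\le1/3$.

(b) Pool the $r$ draws, and let $\hat p^j$ be the fraction of methylated reads in cell type $j$, or $1/2$ if there are no reads. Let $B_j$ count the draws with $c^j\ge c$. Given the coverages, the mean of $\min\{1,c(\hat p^j-p_h^j)^2\}$ is at most $1$ if $B_j=0$, and at most $1/(4B_j)$ otherwise. Both are at most $1/(1+B_j)$. Since $B_j$ is binomial with $r$ trials and success probability at least $\alpha$, we have $\E[1/(1+B_j)]\le1/(\alpha r)$. Hence $\E\rho_c(\hat p,p_h)^2\le1/(\alpha r)$, and nearest neighbor decoding fails with probability at most $4/(\alpha rq^2)\le1/3$.
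\end{proof}

\section{Proof of Theorem~\ref{thm:cond}}\label{app:cond}

We treat the past and the future together. Let $(K,v)$ be $(T,\one)$ or $(T^\top,\pi)$. Define $g_\emptyset=v$, and $g_{xy}=KD_xg_y$ for a symbol $x$ and a word $y$. These vectors are the rows of $\sF$ in the first case and of $\sB$ in the second. In both cases,
\begin{equation}\label{eq:mass}
g_y\ge0,\qquad\sum_{|y|=j}g_y=v\ \text{ for every } j,\qquad \min_hv_h\ge\pi_{\min},\qquad\|v\|_1\le m .
\end{equation}
So the following series converges:
\begin{equation}\label{eq:gram}
G:=\sum_y2^{-|y|}g_yg_y^\top=vv^\top+\frac12\sum_xKD_xGD_xK^\top .
\end{equation}
Let $\nu(s)$ be the number of eigenvalues of $G$ below $e^{-s}$. We will show that $\nu$ decays geometrically.

Call a matrix \emph{$(b,\delta)$-thin} if it is the sum of a matrix of rank at most $b$ and a matrix of norm at most $\delta$. Equivalently, at most $b$ of its singular values exceed $\delta$.

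\subsection{Slow Decay Gives a Set of Unresolved States}

\begin{lemma}\label{lem:stall}
Suppose $T$ is invertible and the emissions have pairwise total variation distance at least $\Delta$. Let $k\ge0$, $\delta\in(0,1/2)$ and $s_0=C(L+k+\ln\frac1{\delta\Delta})$. Let $s\ge s_0$ satisfy $\nu(s)>0$, and put $b=\nu(s)-\nu(s+s_0)$. Then there are a set $A\subset[m]$ of size $\nu(s)$, with complement $S$, and an integer $b'=O(bs_0/\Delta^2)$ such that:
\begin{enumerate}
\item[(i)] the vectors $(g_y)_A$ with $|y|\le k$ are all within $\delta$ of one subspace $Z\subset\R^A$ of dimension at most $b'$;
\item[(ii)] $K_{A,S}$ is $(b',\delta)$-thin.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\xi=e^{-s_0/2}$. In this proof $O_*$ hides a factor $e^{O(L)}$, and the constant in $s_0$ is chosen last. Let $\mathcal V$ be the span of the eigenvectors of $G$ with eigenvalue at least $e^{-s}$. It is nonzero because $G\succeq vv^\top$. Let $\Pi$ be the orthogonal projection onto $\mathcal V$, and let $\Pi^\perp=I-\Pi$.

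\medskip\noindent\textbf{Step 1: $\mathcal V$ is nearly invariant under the emissions.}
Let $u$ be a unit vector in the span of the eigenvectors with eigenvalue below $e^{-s-s_0}$. Since $\Pi\preceq e^sG$, equation~\eqref{eq:gram} gives
\[ \|\Pi D_xK^\top u\|^2\le e^su^\top KD_xGD_xK^\top u\le2e^su^\top Gu\le2\xi^2\quad\text{for every }x. \]
That span has codimension $b$ in $\mathcal V^\perp$. For $f\in\R^n$ with $\|f\|_\infty\le100n$, put $D_f=\sum_xf_xD_x$. It follows that $\Pi^\perp KD_f\Pi$ is $(b,O_*(\xi))$-thin. Taking $f=\one$, so is $\Pi^\perp K\Pi$.

Write $K=K'+O_*(\xi)$, where $\Pi^\perp K'\Pi$ has rank at most $b$. Since $\|K^{-1}\|\le e^L$, the matrix $K'$ is invertible and $K'^{-1}=K^{-1}+O_*(\xi)$. It maps a subspace of codimension at most $b$ in $\mathcal V$ into $\mathcal V$. The image has the same codimension, and $K'^{-1}$ maps it back into $\mathcal V$. Hence $\Pi^\perp K^{-1}\Pi$ is $(b,O_*(\xi))$-thin. The identity
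\[ \Pi^\perp D_f\Pi=(\Pi^\perp K^{-1}\Pi)KD_f\Pi+\Pi^\perp K^{-1}(\Pi^\perp KD_f\Pi) \]
now shows that $\Pi^\perp D_f\Pi$ is $(2b,O_*(\xi))$-thin.

\medskip\noindent\textbf{Step 2: Coordinates.}
Take a matrix whose columns are a basis of $\mathcal V$. Let $S$ index the rows of a full-size minor of largest absolute value, and let $A$ be the complement. By Cramer's rule, $\mathcal V=\{g:g_A=Xg_S\}$ for a matrix $X$ with entries in $[-1,1]$. In particular $\|X\|\le m$.

Let $J_1z$ be the vector equal to $z$ on $S$ and to $Xz$ on $A$, and let $J_2g=g_A-Xg_S$. Then $J_1=\Pi J_1$ and $J_2=J_2\Pi^\perp$. Computing $J_2D_fJ_1$ and $J_2KJ_1$, we find from Step~1 that
\begin{align}
(D_f)_{A,A}X-X(D_f)_{S,S}&\quad\text{is $(2b,O_*(\xi))$-thin,}\label{eq:disp}\\
K_{A,S}+K_{A,A}X-X(K_{S,S}+K_{S,A}X)&\quad\text{is $(b,O_*(\xi))$-thin.}\label{eq:leak}
\end{align}

\medskip\noindent\textbf{Step 3: $X$ has few singular values at each scale.}
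Put $\delta_0=\delta/(6m^2)$ and fix $\omega\ge\delta_0$. Let $H$ be the symmetric matrix with $H_{A,S}=X$ and with zero diagonal blocks. By~\eqref{eq:disp}, the commutator $[H,D_f]=HD_f-D_fH$ is $(4b,O_*(\xi))$-thin. The matrices $Y=\omega(H-\mathrm i\omega I)^{-1}$ and $\Psi=(D_f-\mathrm iI)^{-1}$ have norm at most one, and
\[ [Y,\Psi]=\omega^{-1}\,Y\Psi\,[H,D_f]\,\Psi Y . \]
So $[Y,\Psi]$ is $(4b,O_*(\xi/\delta_0))$-thin and has norm at most $2$. As $\Psi$ is diagonal,
\begin{equation}\label{eq:frob}
\sum_{h,j}|Y_{h,j}|^2\,|\Psi_{h,h}-\Psi_{j,j}|^2=\|[Y,\Psi]\|_F^2\le16b+O_*(\xi^2/\delta_0^2).
\end{equation}

Now give $f$ independent standard Cauchy entries, and fix $h\ne j$. The entries $(D_f)_{h,h}$ and $(D_f)_{j,j}$ are standard Cauchy. Their difference is Cauchy with scale $\|O_h-O_j\|_1\ge2\Delta$. A standard Cauchy variable $\zeta$ satisfies $\P(|\zeta|>z)\le1/z$ and $\P(|\zeta|<z)\le z$. By a union bound, with probability at least $1/2$ we have $\|f\|_\infty\le100n$, both entries lie in $[-10,10]$, and they differ by at least $\Delta/10$. On this event $|\Psi_{h,h}-\Psi_{j,j}|\ge\Delta/1010$. Integrating~\eqref{eq:frob} over $\{\|f\|_\infty\le100n\}$ gives
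\[ \|Y_{A,S}\|_F^2\le C\Delta^{-2}\big(b+O_*(\xi^2/\delta_0^2)\big). \]

We have $Y_{A,S}=\omega X(X^\top X+\omega^2I)^{-1}$. So each singular value of $X$ in $[\omega,2\omega]$ contributes at least $(2/5)^2$ to the left side. By the choice of $s_0$, the number of these singular values is at most $Cb/\Delta^2+1/2$. Being an integer, it is at most $2Cb/\Delta^2$, also when $b=0$. At most $s_0$ dyadic intervals cover $[\delta_0,m]$. Hence $X=X_0+X_1$, where $X_0$ has rank $b_1=O(bs_0/\Delta^2)$ and $\|X_1\|\le\delta_0$.

\medskip\noindent\textbf{Step 4: Conclusion.}
Take $b'=b+2b_1$, and let $Z$ be the range of $X_0$. For $|y|\le k$ we have $g_yg_y^\top\preceq2^kG$, so $\|\Pi^\perp g_y\|^2\le2^ke^{-s}\le2^k\xi^2$. In the decomposition
\[ (g_y)_A=X_0(g_y)_S+X_1(g_y)_S+J_2\Pi^\perp g_y, \]
the last two terms have total norm at most $m\delta_0+O_*(2^{k/2}\xi)\le\delta$. This proves (i). By~\eqref{eq:leak} and $\|K\|\le m$, the matrix $K_{A,S}$ is $(b+2b_1,\ 3m^2\delta_0+O_*(\xi))$-thin. This proves (ii).
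\end{proof}

\subsection{The Replicate Condition Resolves States}

The next lemma says that one emission splits a flat vector into pieces of much larger total norm.

\begin{lemma}\label{lem:gain}
Suppose Assumption~\ref{as:rep} holds. Let $\Lambda\ge4$ and $\eta=\Lambda^{-2r}$. If $u\in\R^m$ satisfies $\|u\|_\infty\le\eta\|u\|$, then $\sum_x\|D_xu\|\ge\Lambda\|u\|$.
\end{lemma}

\begin{proof}
Assume $\|u\|=1$. Draw $h$ with probability $u_h^2$, and then draw $x,x_1,\dots,x_r$ independently from $O_h$. Let $\bar O$ be the marginal law of $x$, and let $w=O_h(x)/\bar O(x)$. Two applications of Jensen's inequality give
\[ \sum_x\|D_xu\|=\E\sqrt{\E[w\mid x]}\ge\E\sqrt w\ge\exp\big(\tfrac12I(h;x)\big), \]
where $I$ is mutual information. By conditional independence, $I(h;x_1,\dots,x_r)\le rI(h;x)$.

The event $\psi(x_1,\dots,x_r)=h$ has probability at least $2/3$. If $h$ is replaced by an independent copy, its probability is at most $\eta^2$. The data processing inequality for relative entropy therefore gives $I(h;x_1,\dots,x_r)\ge\frac23\ln\eta^{-2}-\ln2$. Hence
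\[ \tfrac12I(h;x)\ge\tfrac43\ln\Lambda-\tfrac{\ln2}{2r}\ge\ln\Lambda. \qedhere \]
\end{proof}

We now fix the parameters
\begin{equation}\label{eq:par}
k=\Big\lceil\log_2\frac{2m}{\pi_{\min}}\Big\rceil,\qquad\gamma=(\beta/4)^8,\qquad\Lambda=4/\gamma,\qquad\eta=\Lambda^{-2r},\qquad\delta=\frac{\eta\gamma^k\pi_{\min}}{16mn^k}.
\end{equation}

\begin{lemma}\label{lem:grow}
Suppose Assumptions~\ref{as:rep} and~\ref{as:tr} hold. If a nonempty set $A$ and an integer $b'\ge0$ satisfy (i) and (ii) of Lemma~\ref{lem:stall} with the parameters~\eqref{eq:par}, then
\[ b'\ge\frac{\eta^2|A|}{Ck\ln(1/\delta)}. \]
\end{lemma}

\begin{proof}
Let $a=|A|$. Since $\eta\le\beta$, we may assume $b'\le\beta^2a/(16k)$. Note that $\delta\le\beta/2$, and that either the rows or the columns of $K$ are probability vectors.

\begin{claim}\label{cl:paths}
There is a set $\cP$ of at least $a/2$ paths $p=(h_0(p),\dots,h_k(p))$ in $A$, each with $\prod_{i=1}^kK_{h_{i-1}(p),h_i(p)}\ge\gamma^k$, such that every map $p\mapsto h_i(p)$ is injective.
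\end{claim}

\begin{proof}
Suppose first that Assumption~\ref{as:tr}(b) holds. Replacing $\tau$ by its inverse if $K=T^\top$, we have $K_{h,\tau(h)}\ge\beta$ for all $h$. Let $l$ be the number of $h\in A$ with $\tau(h)\in S$. These rows and their images give an $l\times l$ submatrix of $K_{A,S}$ with trace at least $\beta l$ and Frobenius norm at most $\sqrt l$. The trace is at most the sum of the singular values, so (ii) yields $\beta l\le\sqrt{b'l}+\delta l$. Thus $l\le4b'/\beta^2\le a/(4k)$. For all but $kl\le a/4$ starting points, $k$ steps of $\tau$ stay inside $A$. These are the required paths.

Now suppose that Assumption~\ref{as:tr}(a) holds. By (ii), $\|u^\top K_{A,S}\|\le\delta\|u\|$ on a subspace of $\R^A$ of dimension $a-b'$. There $\|u^\top K_{A,A}\|\ge\beta\|u\|/2$, so $K_{A,A}$ has $a-b'$ singular values of size at least $\beta/2$. By the Cauchy--Binet formula, its squared minors of order $a-b'$ sum to at least $(\beta/2)^{2a}$. There are at most $4^a$ such minors. Hence some square submatrix $W$ of order $a-b'$ has $(\det W)^2\ge(\beta/4)^{2a}$.

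Let $\mu$ be the largest product of entries of $W$ along a perfect matching of rows to columns. Duality for the assignment problem gives positive numbers $z_h,z'_j$ with $W_{h,j}\le z_hz'_j$ and $\prod_hz_h\prod_jz'_j=\mu$. The matrix with entries $W_{h,j}/\sqrt{z_hz'_j}$ has squared entries at most $W_{h,j}$. So all its rows, or all its columns, have norm at most one. Hadamard's inequality gives $(\det W)^2\le\mu$.

We obtain an injection $\tau$, from all but $b'$ elements of $A$ into $A$, such that
\[ \sum_h\ln\frac1{K_{h,\tau(h)}}\le2a\ln(4/\beta). \]
All terms of this sum are nonnegative. We can follow $\tau$ for $k$ steps from all but $kb'\le a/4$ starting points. Each edge is used at most once at each time, so the logarithmic costs of these paths sum to at most $2ka\ln(4/\beta)$. At most $a/4$ of them have cost above $8k\ln(4/\beta)=\ln\gamma^{-k}$, and we discard those.
\end{proof}

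For $g\in\R^m$ and $0\le i\le k$, define $g^{(i)}\in\R^{\cP}$ by
\[ g^{(i)}(p)=g(h_i(p))\prod_{j=1}^iK_{h_{j-1}(p),h_j(p)}. \]
Each map $g_A\mapsto g^{(i)}$ is a linear contraction. Let $Z'$ be the sum of the images of $Z$ under these maps, so that $\dim Z'\le(k+1)b'$. By (i), every $g_y^{(i)}$ with $|y|\le k$ is within $\delta$ of $Z'$. Since all entries are nonnegative, keeping one term of $g_{xy}=KD_xg_y$ gives
\begin{equation}\label{eq:pos}
g_{xy}^{(i-1)}(p)\ge O_{h_i(p)}(x)\,g_y^{(i)}(p).
\end{equation}

\begin{claim}\label{cl:flat}
One can delete at most $4\eta^{-2}(k+1)b'\ln(1+\delta^{-2})$ paths so that the remaining set $\cP'$ satisfies
\[ |z(p)|\le\tfrac\eta2\big(\|z_{\cP'}\|+\delta\|z\|\big)\qquad\text{for all }z\in Z',\ p\in\cP'. \]
\end{claim}

\begin{proof}
There is nothing to prove if $Z'=0$. Otherwise let $w_p^\top$ be the rows of a matrix whose columns are an orthonormal basis of $Z'$. Start from $\cP'=\cP$ and maintain $\Sigma=\delta^2I+\sum_{p\in\cP'}w_pw_p^\top$. While some $p\in\cP'$ has $w_p^\top\Sigma^{-1}w_p>\eta^2/4$, delete it.

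A deletion multiplies $\det\Sigma$ by $1-w_p^\top\Sigma^{-1}w_p\le e^{-\eta^2/4}$. The determinant starts at $(1+\delta^2)^{\dim Z'}$ and never falls below $\delta^{2\dim Z'}$. This bounds the number of deletions. At termination, the stated inequality follows from Cauchy--Schwarz in the inner product defined by $\Sigma$.
\end{proof}

It remains to prove that $\cP'$ is empty, because the lemma then follows from $|\cP|\ge a/2$. Suppose it is not. Let $u$ be the restriction to $\cP'$ of some $g_y^{(i)}$ with $|y|\le k$. Apply Claim~\ref{cl:flat} to the point of $Z'$ nearest to $g_y^{(i)}$, which has norm at most $m$. This gives $\|u\|_\infty\le\frac\eta2\|u\|+2m\delta$. Therefore
\[ \|u\|_\infty\le\eta\|u\|\qquad\text{whenever}\qquad\|u\|\ge\frac{4m\delta}\eta=\frac{\gamma^k\pi_{\min}}{4n^k}. \]
The states $h_i(p)$ are distinct, so we may view such a $u$ as a vector on $[m]$ and apply Lemma~\ref{lem:gain}. Define
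\[ \Phi_i=\sum_{|y|=k-i}\big\|(g_y^{(i)})_{\cP'}\big\|. \]
There are at most $n^k$ terms, so those below the threshold contribute at most $\gamma^k\pi_{\min}/4$. For the others, we combine~\eqref{eq:pos} with Lemma~\ref{lem:gain} and get
\[ \Phi_{i-1}\ge\Lambda\big(\Phi_i-\gamma^k\pi_{\min}/4\big)\qquad(1\le i\le k). \]
Since $\cP'$ is nonempty, $\Phi_k\ge\gamma^k\pi_{\min}$. By downward induction $\Phi_{i-1}\ge(\Lambda/2)\Phi_i$ for every $i$, and so $\Phi_0\ge2^k\pi_{\min}\ge2m$. But~\eqref{eq:mass} gives $\Phi_0\le\sum_{|y|=k}\|g_y\|_1\le m$, a contradiction.
\end{proof}

\subsection{Putting It Together}

\begin{proof}[Proof of Theorem~\ref{thm:cond}]
Apply Lemma~\ref{lem:stall} with the parameters~\eqref{eq:par} and with $\Delta=1/(3r)$, which~\eqref{eq:tv} permits. Then
\[ k=O(L),\qquad \ln(1/\delta)\le s_0=O\big(rL^2\ln(4/\beta)\big),\qquad\eta^{-2}\le(4/\beta)^{36r}. \]
Comparing the bounds on $b'$ in Lemmas~\ref{lem:stall} and~\ref{lem:grow}, we obtain
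\[ \nu(s)-\nu(s+s_0)\ge\frac{\eta^2}{Cr^2ks_0^2}\,\nu(s)\qquad\text{for all }s\ge s_0 . \]
As $\nu$ is an integer no larger than $m$, we have $\nu(s_*)=0$ for some
\[ s_*=O\big(\eta^{-2}r^2ks_0^3\ln m\big)=O\big((4/\beta)^{36r}\,r^5\ln^3(4/\beta)\,L^8\big)=O\big((4/\beta)^{40r}L^8\big). \]
That is, $G\succeq e^{-s_*}I$. By~\eqref{eq:mass}, the words longer than $t$ contribute at most $2^{-t}m^2$ in norm to $G$. For $t\ge t_0$ this is at most $e^{-s_*}/2$. Hence $\sum_{|y|\le t}g_yg_y^\top\succeq\frac12e^{-s_*}I\succeq4^{-t}I$.
\end{proof}

\paragraph{Without the Replicate Condition.}
Suppose only that $T$ is invertible and the emissions are $\Delta$-separated in total variation. Apply Lemma~\ref{lem:stall} with $k=0$ and $\delta=\pi_{\min}/2$. If $b=0$, then $\|v_A\|\le\delta$, which is false. So $\nu$ drops by at least one every $s_0$, until it reaches zero. The truncation above and Appendix~\ref{app:learn} then apply with $t=O(m(L+\ln(1/\Delta)))$. For the parameters of Theorem~\ref{thm:lower} with fixed $\beta$, this uses $\exp(O(m\log m\log\log m))$ observations.

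\section{Proofs of Theorems~\ref{thm:lower} and~\ref{thm:binlower}}

\subsection{A General Construction}

The chain will move along long lines of states. At each step it may instead jump to a helper state, chosen so that the next emission always has the same law. This hides the order of the states on a line. Additional states keep the transition matrix well conditioned.

\begin{lemma}\label{lem:gadget}
Let $\ell=4^k$ with $k\ge1$, and let $\kappa\ge1$. Let $\cN$ and $\cH$ be disjoint sets of main and helper states, with $|\cN|=\ell|\cH|$ and with given emissions. Suppose that $\Gamma$ is a row-stochastic $\cN\times\cH$ matrix with column sums at most $2\ell$, and that one distribution $\bar O$ satisfies
\begin{equation}\label{eq:cancel}
O_h+\kappa\sum_j\Gamma_{h,j}O_j=(1+\kappa)\bar O\qquad\text{for all }h\in\cN .
\end{equation}
Add $|\cH|(\ell-1)/3$ states with arbitrary emissions, so that $\ell|\cH|\le m\le2\ell|\cH|$. Then there are transition matrices $T$ and $T'$ such that:
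\begin{enumerate}
\item both have entries at least $1/(2m)$ and smallest singular value at least $1/(40\kappa)$;
\item they differ in some row by at least $1/(1+\kappa)$ in $\ell_1$ norm;
\item the two laws of $M$ observations have total variation distance at most $M2^{1-\ell}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For each $j\in\cH$, form a line $h_{j,0}=j,\ h_{j,1},\dots,h_{j,\ell}$, using each main state once overall. Divide the added states into levels $W_{j,i}$ of size $4^i$, for $0\le i<k$, and write $W_{j,k}=\{j\}$. Let $e_h$ denote the point mass at $h$. Define a stochastic matrix $T_0$ by its rows:
\[
\begin{array}{ll}
(e_h+\kappa\Gamma_{h,\cdot})/(1+\kappa)&\text{at the predecessor of }h\in\cN\text{ on its line},\\[2pt]
\mathrm{Unif}(W_{j,0})&\text{at }h_{j,\ell},\\[2pt]
(e_w+4\,\mathrm{Unif}(W_{j,i+1}))/5&\text{at }w\in W_{j,i},\ i<k .
\end{array}
\]
Define $T_0'$ in the same way after exchanging $h_{j_0,1}$ and $h_{j_0,2}$ on one line $j_0$. Put $T=\frac12(T_0+\frac1m\one\one^\top)$, and define $T'$ likewise. The bound on the entries is immediate, and row $j_0$ gives the second assertion.

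\medskip\noindent\textbf{Conditioning.}
Let $z=T_0g$ and fix $j$. Write $\bar g_i$ and $\bar z_i$ for the averages on $W_{j,i}$. Then $\bar g_0=z(h_{j,\ell})$, and for $i<k$,
\[ g-\bar g_i=5(z-\bar z_i)\ \text{ on }W_{j,i},\qquad\bar g_i+4\bar g_{i+1}=5\bar z_i . \]
With $u_i=2^i\bar g_i$, the second equation is $u_{i+1}=\frac52\,2^i\bar z_i-\frac12u_i$. The triangle inequality for the vector $u=(u_0,\dots,u_k)$ gives
\[ \|u\|\le2|z(h_{j,\ell})|+5\Big(\sum_{i<k}4^i\bar z_i^2\Big)^{1/2}. \]
Also $u_k^2=\ell\,g(j)^2$. Let $W$ be the set of added states. Squaring, summing over $j$ and adding the centered parts, we get
\[ \|g_W\|^2+\ell\|g_\cH\|^2\le(29+25)\|z\|^2\le64\|z\|^2 . \]
The row and column sums of $\Gamma$ give $\|\Gamma\|\le\sqrt{2\ell}$. The first family of rows therefore yields
\[ \|g_\cN\|\le(1+\kappa)\|z\|+\kappa\sqrt{2\ell}\,\|g_\cH\|\le14\kappa\|z\|. \]
So $\|g\|\le20\kappa\|z\|$. Finally $T=\frac12T_0(I+\frac1m\one\one^\top)$, and the last factor has singular values $1$ and $2$. Hence $\sigma_m(T)\ge1/(40\kappa)$. The same argument applies to $T'$.

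\medskip\noindent\textbf{Indistinguishability.}
We claim that under $T_0$, starting from position $i$ of any line, the next $t$ emissions have law $\bar O^{\otimes t}$ whenever $i+t\le\ell$. We use induction on $t$. The next state is at position $i+1$ or $0$, and its emission has law $\bar O$ by~\eqref{eq:cancel}. Given that state and its emission, the following $t-1$ emissions have law $\bar O^{\otimes(t-1)}$. This proves the claim, which holds equally for $T_0'$.

The matrices $T_0$ and $T_0'$ agree outside three rows, and those three states have position at most $2$ in both orders. Couple the two chains until they first visit one of these states, and then apply the claim. It follows that from any starting state, the first $\ell-1$ emissions have the same law in both models.

The chain $T$ resets to the uniform distribution with probability $1/2$ at each step, and otherwise follows $T_0$. The same description holds for $T'$ and $T_0'$. Use the same reset times in both stationary processes. Given these times, the stretches between resets are independent runs from the uniform distribution. The two conditional laws of the data agree if every observed position is among the first $\ell-1$ of its stretch. A given position violates this with probability $2^{1-\ell}$, and a union bound completes the proof.
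\end{proof}

Suppose that $2\epsilon$ is smaller than $1/(1+\kappa)$ and smaller than all pairwise $\ell_1$ distances between emissions. Then no estimate is $\epsilon$-accurate for both models. Indeed, the emissions would force the two relabelings to agree, and the second assertion would be contradicted. Success with probability $2/3$ on each model thus needs total variation distance at least $1/3$, and so
\begin{equation}\label{eq:need}
M\ge2^\ell/6 .
\end{equation}

\subsection{The Two Instances}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $Q=\lfloor1/(40\beta)\rfloor$, which is at least a large constant by the choice of $\beta_0$. Put $m_0=\lfloor(Q/2)^r/6\rfloor$, $d=\lceil6Q\ln m_0\rceil$ and $n=dQ$. By the Chernoff bound, two random words of $[Q]^d$ agree in more than $2d/Q$ places with probability at most $e^{-d/(3Q)}\le m_0^{-2}$. Hence there is a code of $m_0$ words with pairwise agreement at most $2d/Q$.

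Let $\ell$ be the largest power of $4$ with $2\ell n\le m_0$. For $r\ge6$ and large $Q$,
\[ \ell\ge\frac{m_0}{8n}\ge\frac{(Q/2)^r}{CQ^2r\ln Q}\ge(80Q)^{r/2}\ge\beta^{-r/2}. \]

The alphabet is $[d]\times[Q]$. Give the main and added states distinct codewords. A state with codeword $w$ emits $(j,w_j)$ for a uniform $j\in[d]$. Take $n$ helper states, one for each symbol, each of which always emits its symbol. Let $\kappa=Q-1$, and let $\Gamma_{w,\cdot}$ be uniform on the $d(Q-1)$ helpers whose symbols $w$ cannot emit. Then~\eqref{eq:cancel} holds with $\bar O$ uniform. The column sums are at most $\ell n/(d(Q-1))\le2\ell$.

Lemma~\ref{lem:gadget} gives $\sigma\ge\beta$ and $m_0/8\le\ell n\le m\le2\ell n\le\beta^{-r}$. This implies the stated bounds on $m$, $n$ and $\ell$. Pairwise total variation distances are at least $1-2/Q\ge0.99$.

To decode $r$ draws, output the corresponding helper if all draws are equal. Otherwise output any state whose codeword is consistent with them. Helpers are always decoded correctly. Any other state is misidentified with probability at most $d^{1-r}+m_0(2/Q)^r\le1/3$. So Assumption~\ref{as:rep} holds. Since $2\beta<1/Q$, the bound~\eqref{eq:need} applies with $\epsilon=\beta$.
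\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:binlower}]
By Hoeffding's inequality and greedy selection, there is a code in $\{0,1\}^{d/2}$ with distance at least $d/8$ and at least $e^{d/16}$ words. Let $\ell\ge4$ be the largest power of $4$ with $4\ell\le e^{d/16}$. Choose disjoint subcodes $\mathcal C_1$ and $\mathcal C_2$, each of size $2\ell$.

We specify states by their vectors $p_h$, writing $\frac12$ for a constant half-vector. The main states are the $4\ell^2$ pairs $(u,w)\in\mathcal C_1^2$. The $4\ell$ helpers are $(\one-u,\frac12)$ and $(\frac12,\one-u)$ for $u\in\mathcal C_1$. The added states are distinct elements of $\mathcal C_2^2$.

Let $\kappa=2$. Let the row of $\Gamma$ at $(u,w)$ put mass $1/2$ on each of $(\one-u,\frac12)$ and $(\frac12,\one-w)$. The column sums equal $\ell$. These two vectors and $(u,w)$ average to the constant vector $1/2$. With one read per position, the emission law is affine in $p_h$, so~\eqref{eq:cancel} holds.

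Any two states differ by $1$ in at least $d/8$ cell types, or by $1/2$ in at least $d/2$ cell types. Thus $\rho_1^2\ge1/8$, and the emissions have pairwise $\ell_1$ distance at least $1/4$. Lemma~\ref{lem:gadget} gives $\sigma\ge1/80$ and $4\ell^2\le m\le8\ell^2$. The bound~\eqref{eq:need} with $\epsilon=0.1$ finishes the proof.
\end{proof}

\end{document}
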